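# A SMOOTH INTERIOR POINT MAP AND A POTENTIAL REDUCTION NEWTON METHOD FOR GENERAL CONVEX CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Pang [*SIAM J. Optim.*, 9 (1999), pp. 729–754] left open whether their potential reduction Newton method applies to programs over a general convex cone. This paper shows that it does. From any $\nu$-logarithmically homogeneous self-concordant barrier of a proper cone and its conjugate, we construct a $C^2$ substitute for the componentwise product. It is defined at all interior primal-dual pairs, and it maps those of any strictly feasible maximal monotone relation homeomorphically onto the interior of the dual cone. With this map, the hypotheses of Monteiro and Pang hold for continuously differentiable monotone complementarity problems with independent linear constraints. For affine monotone problems and suitable parameters, the method attains relative accuracy $\varepsilon$ in $O(\nu\log(\Gamma/\varepsilon))$ iterations from any strictly feasible point, where $\Gamma$ measures the initial lack of centrality. The bound is $O(\nu^2\log(\Gamma/\varepsilon))$ from an infeasible interior point that dominates a solution, and $O(\sqrt\nu\log(1/\varepsilon))$ from a well-centered feasible point. We also prove that a bilinear map can meet the interiority hypothesis of the framework if and only if the cone is symmetric.

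**Key words.** interior point map, weighted center, potential reduction, Newton method, constrained equation, nonsymmetric cone, complementarity problem

**AMS subject classifications.** 90C51, 90C25, 90C33, 52A20

## 1. Introduction.

Building on [25], Monteiro and Pang [13] developed a potential reduction Newton method for the constrained equation (CE) $H(z)=0$, $z\in\Omega$. The method requires a convex set $S$ in the range space of $H$, a potential function on $S$, and a centering vector. They supplied these objects for the nonnegative orthant and the positive semidefinite cone. In [13, section 2.1] they record a referee's question as to whether the framework covers linear programs over a general convex cone, and they suggest that the answer may involve intrinsic properties of the cone. The goal of this paper is to settle that question.

Let $K\subset\Re^n$ be a proper (closed, convex, pointed, solid) cone with dual $K^*$. We study the problem of finding $(x,y)\in\Re^n\times\Re^m$ such that

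$$x\in K,\qquad s\equiv f(x)-A^Ty\in K^*,\qquad Ax=b,\qquad \langle x,s\rangle=0, \tag{1}$$

where $f$ is monotone. For constant $f$, this is the optimality system of a cone linear program. To apply Newton's method, one must replace the last equation by $n$ equations. On the orthant this is done by the componentwise product, which has three basic properties:

(i) it is smooth, and for monotone problems its Newton equations are uniquely solvable at every interior pair;

(ii) it maps the strictly feasible set, when nonempty, homeomorphically onto an open convex cone of weights [7, 8, 10];

(iii) damped Newton steps, controlled by a potential function of the weights, solve affine problems in polynomially many iterations [9, 11].

We construct a map with all three properties for every proper cone. Given a barrier $F$ for $K$, a point $e\in\operatorname{int}K$, and $a\equiv-\nabla F(e)$, it is

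$$\Phi(x,s)=\lambda a+\frac{\langle r,x\rangle}{\langle r,e\rangle}\,r,\qquad r\equiv s+\lambda\nabla F(x),$$

where $\lambda$ is the root of a monotone scalar equation involving the conjugate barrier. Section 2 proves (i) and (ii). Section 3 verifies the hypotheses of [13] for problem (1), from an arbitrary interior starting point, and section 4 proves (iii). The map $\Phi$ is not bilinear in general, and section 5 explains why: a bilinear map can satisfy the interiority hypothesis of [13] exactly when $K$ is symmetric.

For semidefinite matrices, the map $(XY+YX)/2$ has properties (i) and (ii) on the set where it is positive definite [12, 13], but (i) can fail outside that set [23]. Other matrix maps are studied in [14], and symmetric cones in [26]. The work closest to ours is that of Chua [2], who defines a target map for general cones by means of barriers on decreasing chains of faces, and obtains a tractable algorithm for symmetric cones. Splitting off a multiple of $-\nabla F(x)$ from $s$ is the first step of such a facial decomposition; the same residual appears in [4]. We stop after one step and regularize it. We know of no earlier differentiable map with properties (i) and (ii) for general cones.

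Polynomial primal-dual methods for general cones, including the order $O(\sqrt\nu\log(1/\varepsilon))$, are well known [3, 16, 17, 18, 24, 27]. They use barrier Hessians or low-rank corrections of them. Our contribution is that polynomial bounds hold for Newton's method applied to one fixed, globally defined map. The bounds count iterations in exact arithmetic, with $\lambda$ computed exactly, and we have not tried to optimize constants.

We use the following notation. The interior and boundary of a set are denoted by int and bd, and $\mathcal D\equiv\operatorname{int}K\times\operatorname{int}K^*$. The symbol $\preceq$ denotes the order induced by $K$ on primal vectors and by $K^*$ on dual vectors. The derivative of $H$ at $z$ along $d$ is $H'(z;d)$. A map is *proper with respect to* a set $E$ if compact subsets of $E$ have compact inverse images. A cone is *symmetric* if its linear automorphisms act transitively on its interior and it is self-dual for some inner product.

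## 2. Description and analysis of the map.

This section has four subsections. The first collects facts about barriers, the second defines $\Phi$, the third computes its derivative, and the fourth establishes its global mapping properties.

### 2.1. Basic facts.

Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$; thus $F$ is of class $C^3$ and $\nu\ge1$. Every proper cone has such a barrier with $\nu=O(n)$ [17]. Put

$$g(x)\equiv-\nabla F(x),\qquad \|d\|_x\equiv\langle d,F''(x)d\rangle^{1/2},\qquad \|v\|_x^*\equiv\langle v,F''(x)^{-1}v\rangle^{1/2}.$$

The following facts can be found in [17, 19]. For $x\in\operatorname{int}K$ we have $g(x)\in\operatorname{int}K^*$ and

$$g(tx)=g(x)/t\ \ (t>0),\qquad F''(x)x=g(x),\qquad \langle g(x),x\rangle=(\|g(x)\|_x^*)^2=\nu.$$

The conjugate $F_*(s)\equiv\sup_x\{-\langle s,x\rangle-F(x)\}$ is a barrier of the same kind for $K^*$, and $-\nabla F_*(g(x))=x$. Moreover,

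$$\|d\|_x\le1\ \Rightarrow\ x+d\in K,\qquad \|v\|_x^*\le1\ \Rightarrow\ g(x)+v\in K^*, \tag{2}$$

and for $\|d\|_x<1$,

$$\|v\|^*_{x+d}\le\frac{\|v\|_x^*}{1-\|d\|_x},\qquad \|g(x+d)-g(x)+F''(x)d\|_x^*\le\frac{\|d\|_x^2}{1-\|d\|_x}. \tag{3}$$

It follows from (2) that for $d\in K$ and $v\in K^*$,

$$\|d\|_x\le\langle g(x),d\rangle,\quad \|v\|_x^*\le\langle v,x\rangle,\quad d\preceq\langle g(x),d\rangle x,\quad v\preceq\langle v,x\rangle g(x). \tag{4}$$

For $(x,s)\in\mathcal D$, define

$$\Lambda(x,s)\equiv\max\{\lambda: s\succeq\lambda g(x)\}.$$

Then $0<\Lambda(x,s)\le\langle x,s\rangle/\nu$. For the orthant with its usual barrier, $\Lambda(x,s)=\min_i x_is_i$.

### 2.2. Definition of the map.

Throughout the paper, we fix

$$e\in\operatorname{int}K,\qquad a\equiv g(e),\qquad 0<\delta\le10^{-7}\nu^{-2}.$$

On $\operatorname{int}K^*$ define

$$\mu(v)\equiv\frac{\langle e,v\rangle}{\nu},\qquad \phi(v)\equiv\exp\frac{F_*(a)-F_*(v)}{\nu},\qquad h(v)\equiv\sqrt{\phi(v)\mu(v)}.$$

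The function $\phi$ is positive, homogeneous of degree one, and quasiconcave; hence it is concave. So $h$ is also concave and homogeneous of degree one. It tends to zero at $\operatorname{bd}K^*$, and its gradient lies in $\operatorname{int}K$. Since $\phi(a)=h(a)=1$, concavity and homogeneity give

$$\langle\nabla\phi(v),a\rangle\ge1,\qquad \langle\nabla h(v),a\rangle\ge1. \tag{5}$$

For $(x,s)\in\mathcal D$, let $\lambda=\lambda(x,s)$ be the positive number such that

$$v\equiv\langle a,x\rangle\Big(\frac s\lambda-g(x)\Big)-4\delta a\in\operatorname{int}K^*,\qquad h(v)=\delta. \tag{6}$$

As $1/\lambda$ increases from zero, $v$ starts outside $K^*$ and moves in an interior direction. After it enters $K^*$, $h(v)$ increases from $0$ to $\infty$ with positive derivative. Thus $\lambda$ exists and is unique. By the implicit function theorem it is of class $C^2$, and it is real analytic if $F$ is. Define

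$$r\equiv s-\lambda g(x)\in\operatorname{int}K^*,\qquad \Phi(x,s)\equiv\lambda a+\frac{\langle r,x\rangle}{\langle r,e\rangle}\,r. \tag{7}$$

To interpret (7), note that $-s$ is the gradient at $x$ of the weighted barrier $\lambda F(\cdot)-\langle r,x\rangle\log\langle r,\cdot\rangle$. The vector $\Phi$ combines the two weights with the direction of $r$. The simpler choice $\lambda=\Lambda(x,s)$ would not be differentiable in general.

The following abbreviations will be used in this section:

$$\ell\equiv\langle a,x\rangle,\quad q\equiv\frac{\ell r}{\lambda}=v+4\delta a,\quad t\equiv\frac{\langle q,x\rangle}{\ell},\quad \tau\equiv\langle q,e\rangle,\quad \kappa\equiv\frac{\lambda t}{\tau}.$$

Since $x\preceq\ell e$ by (4), we have

$$s=\lambda\big(g(x)+q/\ell\big),\qquad \Phi=\lambda a+\kappa q,\qquad 4\delta<t\le\tau. \tag{8}$$

LEMMA 1. *The map $\Phi:\mathcal D\to\operatorname{int}K^*$ is of class $C^2$ and has the following properties:*

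(a) *it is positively homogeneous of degree one in each argument, $\Phi(e,s)=s$, and $\langle e,\Phi(x,s)\rangle=\langle x,s\rangle$;*

(b) *both $\Lambda(x,s)$ and $\Lambda(e,\Phi(x,s))$ lie in $[\lambda,(1+5\delta)\lambda]$;*

(c) *if a sequence in $\mathcal D$ converges and its image lies in a compact subset of $\operatorname{int}K^*$, then its limit is in $\mathcal D$.*

*Proof.* Part (a) is immediate from (6) and (7). For (b), the lower bounds are clear. Since $h$ is increasing and $h(a)=1$, the equation $h(q-4\delta a)=\delta$ implies $\Lambda(e,q)\le5\delta$. By (4), $\ell g(x)\succeq a$, so

$$q\succeq\big(\Lambda(x,s)/\lambda-1\big)a.$$

This proves the first upper bound. The second follows from $\Lambda(e,\Phi)=\lambda+\kappa\Lambda(e,q)$ and $\kappa\le\lambda$.

For a sequence $(x^j,s^j)\to(x,s)$ as in (c), part (b) gives $c>0$ with $s^j\succeq c\,g(x^j)$. Hence

$$F(x^j)\le F(e)+\langle g(x^j),e-x^j\rangle\le F(e)+\langle s^j,e\rangle/c.$$

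Therefore $x\in\operatorname{int}K$, and $s\succeq c\,g(x)$ is interior as well. □

### 2.3. The Newton equations.

For a nonzero $w\in K^*$, write $\bar w\equiv w/\langle w,x\rangle$, so that $\|\bar w\|_x^*\le1$ by (4). Define

$$T\equiv\lambda F''(x)+\frac{rr^T}{\langle r,x\rangle}.$$

This matrix is positive definite and $Tx=s$. The next lemma is the key to the paper. It shows that the Newton equations of $\Phi$ are governed by $T$, up to a term that is small uniformly on $\mathcal D$.

LEMMA 2. *For every $(x,s)\in\mathcal D$ there is a vector $u$, given by* (12) *below, with $\|u\|_x^*\le15\nu\delta$ and the following property. For all $\beta,\omega\in\Re$, the equation*

$$\Phi'((x,s);(dx,ds))=\beta a-\omega\Phi(x,s) \tag{9}$$

*is equivalent to*

$$ds+T\,dx=\beta g(x)-\omega s-\big(\beta+\lambda\langle\bar r-\bar a,dx\rangle\big)u. \tag{10}$$

*In particular, the partial Jacobian $\Phi'_s$ is nonsingular, and*

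$$\Phi'((x,s);(dx,ds))=0,\quad (dx,ds)\ne0\quad\Longrightarrow\quad\langle dx,ds\rangle<0. \tag{11}$$

*Proof.* Write $g=g(x)$ and $N\equiv\nabla h(v)$, and put

$$c\equiv\frac{\langle N,q\rangle}{\langle N,a\rangle},\qquad D\equiv1-\frac ct+\frac{c(\nu+t)}{\tau},\qquad u\equiv\frac cD\Big[\bar r-\bar a+\frac t\tau(g-\nu\bar r)\Big]. \tag{12}$$

We first show that $D>0$ and estimate $u$. Since $\langle N,v\rangle=\delta$, we have $c=4\delta+c'$ with $c'\equiv\delta/\langle N,a\rangle$. By (5),

$$\langle N,a\rangle\ge1,\qquad \langle N,a\rangle=\frac{\mu(v)\langle\nabla\phi(v),a\rangle+\phi(v)}{2\delta}\ge\frac{\mu(v)}{2\delta}.$$

Thus $c'\le\delta$ and $c'\tau/\nu=c'(\mu(v)+4\delta)\le6\delta^2$. As $t>4\delta$, this gives $c'/t\le3\delta\nu/(2\tau)$. With $t'\equiv t-4\delta>0$, we obtain

$$4\delta<c\le5\delta,\qquad D\ge\frac{t'}t-\frac{c'}t+\frac{4\delta\nu}{\tau}\ge\frac{t'}t+\frac{2\delta\nu}\tau. \tag{13}$$

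Next, $\bar r-\bar a=(t'/t)(\bar v-\bar a)$, and

$$(\|g-\nu\bar r\|_x^*)^2=\nu-2\nu+\nu^2(\|\bar r\|_x^*)^2\le\nu^2.$$

Using $t\le\tau$, we see that the bracket in (12) has norm at most

$$\frac{2t'}t+\frac{\nu t}\tau\le(\nu+2)\frac{t'}t+\frac{4\delta\nu}\tau\le(\nu+2)D.$$

Hence $\|u\|_x^*\le5\delta(\nu+2)\le15\nu\delta$.

Now assume (9), and let $d\lambda$, $d\kappa$, $dq$ denote derivatives along $(dx,ds)$. By (8),

$$d\lambda\,a+d\kappa\,q+\kappa\,dq=(\beta-\omega\lambda)a-\omega\kappa q.$$

So $dq$ lies in the span of $a$ and $q$. By (6), $\langle N,dq\rangle=0$, and hence $dq=\xi(q-ca)$ for some scalar $\xi$. We claim that

$$d\kappa/\kappa+\xi=-\omega,\qquad d\lambda-\kappa c\xi=\beta-\omega\lambda. \tag{14}$$

If $a$ and $q$ are independent, this follows by comparing coefficients. Otherwise $q=ca$ and $\xi$ is arbitrary; we choose it to satisfy the first equation, and the second follows.

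Let $\eta\equiv\langle\bar r-\bar a,dx\rangle$. Then

$$dt/t=\xi(1-c/t)+\eta,\qquad d\tau/\tau=\xi(1-c\nu/\tau).$$

Substituting $d\kappa/\kappa=d\lambda/\lambda+dt/t-d\tau/\tau$ into (14) gives

$$\frac{d\lambda}\lambda=\frac\beta\lambda-\omega+\xi\frac{ct}\tau,\qquad \xi D=-\Big(\frac\beta\lambda+\eta\Big).$$

Differentiating the first equation in (8), we therefore get

$$ds+\lambda F''(x)dx+\langle\bar a,dx\rangle r=\Big(\frac\beta\lambda-\omega\Big)s+\xi\Big[\frac{ct}\tau s+r-\lambda c\bar a\Big].$$

Since $s=\lambda g+r$ and $r=\lambda t\bar r$, the last bracket equals $D(r+\lambda u)$. The right-hand side is thus

$$\beta g-\omega s-\eta r-(\beta+\lambda\eta)u.$$

Moving $\eta r$ to the left yields (10).

Taking $\beta=\omega=0$ and $dx=0$ shows that $\Phi'_s$ is nonsingular. For given $dx$, each of (9) and (10) then has exactly one solution $ds$, so the two equations are equivalent. Finally, (10) with $\beta=\omega=0$ implies $\langle dx,ds\rangle\le-\lambda(1-30\nu\delta)\|dx\|_x^2$, which proves (11). □

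### 2.4. Existence and uniqueness of weighted centers.

We use two classical facts [20, Chapter 12]. By Minty's theorem, a monotone operator $\mathcal M$ is maximal if and only if $I+\mathcal M$ is onto. By Rockafellar's theorem, the sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other. We identify an operator with its graph.

THEOREM 1. *For every proper cone $K$, the following statements hold:*

(a) *the map $(x,s)\mapsto(x,\Phi(x,s))$ is a $C^2$ diffeomorphism of $\mathcal D$ onto itself;*

(b) *if two distinct pairs satisfy $\Phi(x,s)=\Phi(x',s')$, then $\langle x-x',s-s'\rangle<0$;*

(c) *if $\mathcal M\subset\Re^n\times\Re^n$ is maximal monotone and meets $\mathcal D$, then $\Phi$ maps $\mathcal M\cap\mathcal D$ homeomorphically onto $\operatorname{int}K^*$.*

*Proof.* For fixed $x$, the map $\Phi(x,\cdot)$ is a local diffeomorphism by Lemma 2. It is proper with respect to $\operatorname{int}K^*$ by Lemma 1(a) and (c), because a bound on $\langle x,s\rangle$ bounds $s$. A proper local homeomorphism between open convex sets is a covering map, and hence a homeomorphism. This proves (a).

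For $w\in\operatorname{int}K^*$, let $G_w(x)$ be the solution $s$ of $\Phi(x,s)=w$. By (11), $\langle d,G_w'(x)d\rangle<0$ for $d\ne0$. Integration along segments proves (b).

To prove (c), we first show that $-G_w$, with domain $\operatorname{int}K$, is maximal monotone. The range of $I-G_w$ is open by the inverse function theorem. By (b), any two points in the graph of $G_w$ satisfy

$$\|x-x'\|^2+\|s-s'\|^2\le\|(x-s)-(x'-s')\|^2.$$

Together with Lemma 1(c), this shows that the range is also closed. So it is $\Re^n$, and Minty's theorem applies. By Rockafellar's theorem, $\mathcal M-G_w$ is maximal monotone.

Fix $(x^0,s^0)\in\mathcal M\cap\mathcal D$. For each integer $j\ge1$, Minty's theorem provides $(x^j,s^j)\in\mathcal M$ with $x^j\in\operatorname{int}K$ and $s^j-G_w(x^j)=-(x^j-x^0)/j$. Since $\langle G_w(x^j),x^j\rangle=\langle e,w\rangle$,

$$0\ge\langle s^j-G_w(x^j),x^j-x^0\rangle\ge\langle s^0,x^j-x^0\rangle-\langle e,w\rangle.$$

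Thus $\{x^j\}$ is bounded. A maximal monotone operator has a closed graph, so any accumulation point is a zero of $\mathcal M-G_w$. This proves surjectivity, and injectivity follows from (b). Finally, on $\mathcal M\cap\mathcal D$ we have

$$\langle x,s^0\rangle+\langle x^0,s\rangle\le\langle e,\Phi(x,s)\rangle+\langle x^0,s^0\rangle.$$

By Lemma 1(c), the bijection is therefore proper, and so its inverse is continuous. □

The weights on the ray through $a$ correspond to $q=5\delta a$. By (8), they give the central path of the slightly perturbed barrier $F-5\delta\log\langle a,\cdot\rangle$.

## 3. Monotone complementarity problems over a general cone.

We now turn to problem (1), under the following assumptions.

(B1) The map $f:K\to\Re^n$ is continuous and monotone, and it is continuously differentiable on $\operatorname{int}K$.

(B2) The matrix $A\in\Re^{m\times n}$ has full row rank; the case $m=0$ is allowed.

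We call (1) *feasible* if its first three conditions can be satisfied, and *strictly feasible* if this can be done with $(x,s)\in\mathcal D$.

### 3.1. The constrained equation framework.

Let $\Omega$ be a closed subset of a Euclidean space, and let $H$ map $\Omega$ continuously into a space of the same dimension. The hypotheses of [13] are as follows.

(A1) The set $\Omega$ has interior points.

(A2) There is a closed convex set $S\ni0$ with $\emptyset\ne\Omega_{\mathcal I}\equiv H^{-1}(\operatorname{int}S)\subset\operatorname{int}\Omega$.

(A3) On $\Omega_{\mathcal I}$, the map $H$ is $C^1$ and its Jacobian is nonsingular.

(A4) There is a function $p:\operatorname{int}S\to\Re$ that tends to $\infty$ at infinity and at each nonzero point of $\operatorname{bd}S$.

(A5) The function $p$ is $C^1$, and $p'(\mathbf w;\mathbf w)>0$ for $0\ne\mathbf w\in\operatorname{int}S$.

(A6) For some vector $\mathbf a$ and some $\bar\sigma\in(0,1]$, we have $\|\mathbf a\|^2p'(\mathbf w;\mathbf w)\ge\bar\sigma(\mathbf a^T\mathbf w)\,p'(\mathbf w;\mathbf a)$ on $\operatorname{int}S$.

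Given $\sigma\in[0,\bar\sigma)$ and $z\in\Omega_{\mathcal I}$, the method solves

$$H(z)+H'(z;dz)=\sigma\,\frac{\mathbf a^TH(z)}{\|\mathbf a\|^2}\,\mathbf a \tag{15}$$

and performs an Armijo search on $p\circ H$ within $\Omega_{\mathcal I}$. The next result is contained in Lemma 2 and Theorem 3 of [13].

PROPOSITION 1. *Under* (A1)–(A6), *the method is well defined. Let $\{z^k\}$ be an infinite sequence of iterates, and let $E$ be a closed subset of $S$ containing $\{H(z^k)\}$. Then every accumulation point of $\{z^k\}$ is a zero of $H$. If $H$ is proper with respect to $E\cap\operatorname{int}S$, then $H(z^k)\to0$. If $H$ is proper with respect to $E$, then $\{z^k\}$ is bounded.*

### 3.2. Verification of the assumptions.

Choose any $(x^0,s^0)\in\mathcal D$, $y^0\in\Re^m$, $\theta^0>0$, and $\sigma\in(0,1)$. Let

$$b^0\equiv Ax^0-b,\qquad c^0\equiv s^0-f(x^0)+A^Ty^0$$

be the initial residuals. Our variable is $z=(x,y,\theta)$, and we write $\vartheta\equiv\theta/\theta^0$. Define

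$$Z\equiv\{z:Ax=b+\vartheta b^0\},\qquad s(z)\equiv f(x)-A^Ty+\vartheta c^0.$$

The affine space $Z$ has dimension $n+1$ and serves as the ambient space. Let

$$Z_+\equiv\{z\in Z:(x,s(z))\in\mathcal D,\ \theta>0\},\qquad Z_0\equiv\{(x,y,0):(x,y)\text{ solves (1)}\}.$$

The set $Z_+$ is open and contains $z^0\equiv(x^0,y^0,\theta^0)$. Put

$$H(z)\equiv\big(\Phi(x,s(z)),\theta\big)\ \text{ on }Z_+,\qquad H(z)\equiv0\ \text{ on }Z_0.$$

For $\mathbf w=(w,\theta)\in\operatorname{int}K^*\times(0,\infty)$, let $\lambda_e(w)\equiv\lambda(e,w)$ and $\hat\mu\equiv\mu(w)+\theta$. Define

$$p_0(\mathbf w)\equiv\zeta\log\hat\mu-\log\lambda_e(w)-\log\theta,\qquad \zeta\equiv\frac2{1-\sigma},\qquad \psi\equiv p_0\circ H.$$

LEMMA 3. *The function $\lambda_e$ is concave and homogeneous of degree one, it tends to zero at $\operatorname{bd}K^*$, and $\lambda_e\le\mu$. Moreover,*

$$\frac1{1+5\delta}\le\langle\nabla\lambda_e(w),a\rangle\le1,\qquad \frac1{1+5\delta}\le\frac{\lambda_e(\Phi(x,s))}{\lambda(x,s)}\le1+5\delta. \tag{16}$$

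*Proof.* By (6), $\lambda_e$ is homogeneous, and $\lambda_e(w)\ge1$ holds exactly when $\nu w-(\nu+4\delta)a$ lies in the convex set $\{h\ge\delta\}$. This gives concavity. The next two assertions follow from $\lambda_e\le\Lambda(e,\cdot)\le\mu$. Differentiating (6) with respect to $s$ at $(e,w)$, and using the notation of (12), we obtain

$$\langle\nabla\lambda_e(w),a\rangle=\lambda_e(w)\frac{\langle N,a\rangle}{\langle N,w\rangle}=\frac1{1+c/\nu}.$$

Now (16) follows from (13) and Lemma 1(b). □

As in [13, section 4], we let $S$ depend on the starting point. With $\gamma\equiv\psi(z^0)+1$, define

$$S\equiv\{0\}\cup\{\mathbf w:p_0(\mathbf w)\le\gamma\},\qquad \Omega\equiv Z_0\cup\{z\in Z_+:\psi(z)\le\gamma\},$$

$$p\equiv p_0+\frac{\max\{0,p_0-\gamma+1\}^2}{\gamma-p_0},\qquad \mathbf a\equiv(a,0),\qquad \bar\sigma\equiv\frac{\zeta-2}{\zeta-1/2}.$$

Note that $\sigma=(\zeta-2)/\zeta<\bar\sigma<1$. The linear function $\hat\mu$ equals one at $\mathbf a$. We may therefore choose linear coordinates in the range space so that $\|\mathbf a\|=1$ and $\mathbf a^T\mathbf w=\hat\mu$.

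THEOREM 2. *Let $K$ be any proper cone, and assume* (B1) *and* (B2). *Then $\Omega$ is closed, $H$ is continuous on $\Omega$, and the zero set of $H$ is $Z_0$. Conditions* (A1)–(A6) *hold, and $z^0\in\Omega_{\mathcal I}$.*

*Proof.* Extend $\lambda_e$ by zero to $\operatorname{bd}K^*$. Then

$$S=\big\{(w,\theta)\in K^*\times[0,\infty):\ \hat\mu^{\zeta/2}\le\exp(\gamma/2)\sqrt{\lambda_e(w)\theta}\big\}.$$

By Lemma 3, this set is closed and convex. It is bounded because $\lambda_e(w)\theta\le\hat\mu^2$ and $\zeta>2$. Lemma 3 also gives

$$p_0'(\mathbf w;\mathbf w)=\zeta-2>0,\qquad \hat\mu\,p_0'(\mathbf w;\mathbf a)=\zeta-\frac{\hat\mu\langle\nabla\lambda_e(w),a\rangle}{\lambda_e(w)}\le\zeta-\frac12. \tag{17}$$

In particular, $\operatorname{int}S=\{p_0<\gamma\}$. The function $p$ is a $C^1$ function of $p_0$ with positive derivative, and it tends to $\infty$ as $p_0\uparrow\gamma$. Hence (A4)–(A6) hold.

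Let $z^j\in\Omega$ converge to $z$, and let $\mathbf w\in S$ be any accumulation point of the bounded sequence $\{H(z^j)\}$. If $\mathbf w=0$, then Lemma 1(a) gives $z\in Z_0$. If $\mathbf w\ne0$, then Lemma 1(c) gives $z\in Z_+$. In both cases $H(z)=\mathbf w$ and $z\in\Omega$. So $\Omega$ is closed and $H$ is continuous. Clearly $H$ does not vanish on $Z_+$. The set $\Omega_{\mathcal I}=\{z\in Z_+:\psi(z)<\gamma\}$ is open and contains $z^0$, which proves (A1) and (A2).

Finally, suppose that $H'(z;dz)=0$ with $z\in Z_+$, and let $ds\equiv s'(z;dz)$. Then $d\theta=0$, $A\,dx=0$, and $\langle dx,ds\rangle=\langle dx,f'(x)dx\rangle\ge0$. By (11), $dx=ds=0$, and (B2) gives $dy=0$. This proves (A3). □

### 3.3. The algorithm.

We have $p\ge p_0$, with equality wherever $p_0\le\psi(z^0)$. The Armijo tests for $p\circ H$ and for $\psi$ therefore accept the same steps. By Lemma 2, the method of [13] with backtracking ratio $1/2$ and Armijo constant $1/4$ takes the following form.

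*Step* 0. (Initialization) Choose $z^0$, $s^0$, and $\sigma$ as in section 3.2, and set $k=0$.

*Step* 1. (Newton direction) At $z=z^k$, put $s=s(z)$ and $\beta\equiv\sigma\hat\mu$, where $\hat\mu=\langle x,s\rangle/\nu+\theta$. Solve the linear system

$$d\theta=-\theta,\qquad A\,dx=-\vartheta b^0,\qquad ds=f'(x)dx-A^Tdy-\vartheta c^0,$$

$$ds+T\,dx=\beta g(x)-s-\hat u,\quad\text{where }\ \hat u\equiv\big(\beta+\lambda\langle\bar r-\bar a,dx\rangle\big)u. \tag{18}$$

*Step* 2. (Line search) Take the largest $\alpha\in\{1,1/2,1/4,\dots\}$ such that $z+\alpha\,dz\in Z_+$ and

$$\psi(z+\alpha\,dz)\le\psi(z)+\tfrac14\alpha\,\psi'(z;dz).$$

*Step* 3. (Update) Set $z^{k+1}\equiv z+\alpha\,dz$, increase $k$ by one, and go to Step 1.

We write $s^k\equiv s(z^k)$. The residuals at iteration $k$ are $\theta^k/\theta^0$ times the initial ones. By (15) and (17), $\psi'(z;dz)=-\beta\langle\nabla\lambda_e(w),a\rangle/\lambda_e(w)$ with $w=\Phi(x,s)$. Hence (16) gives

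$$-1.01\,\beta/\lambda\le\psi'(z;dz)\le-0.99\,\beta/\lambda. \tag{19}$$

### 3.4. A convergence result.

The next theorem carries the conclusions of [13, Theorem 5] from the semidefinite cone to all proper cones, and allows linear constraints.

THEOREM 3. *Assume* (B1) *and* (B2). *For any starting data as in section* 3.2, *the following statements hold:*

(a) *every accumulation point of $\{(x^k,y^k)\}$ solves* (1);

(b) *if* (1) *is feasible, then $\langle x^k,s^k\rangle\to0$ and $\theta^k\to0$;*

(c) *if* (1) *is strictly feasible, then $\{(x^k,y^k)\}$ is bounded.*

*Proof.* Since $0<\theta^k\le\theta^0$, we can apply Proposition 1 with $E\equiv S\cap\{\theta\le\theta^0\}$. This proves (a), and it remains to check properness.

Let $L(z)\equiv\langle b^0,y\rangle-\langle c^0,x\rangle$. For $z,z'\in Z$ with $x,x'\in K$, the monotonicity of $f$ reads

$$\langle x-x',s-s'\rangle+(\vartheta-\vartheta')\big(L(z)-L(z')\big)\ge0.$$

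Let $z\in H^{-1}(E)$, and let $\tilde z=(\tilde x,\tilde y,0)$ be feasible, with slack $\tilde s$. Use this inequality with $z'=\tilde z$ and with $z'=z^0$, and add the results with weights $1-\vartheta$ and $\vartheta$. The terms in $L(z)$ cancel, leaving

$$\langle x,(1-\vartheta)\tilde s+\vartheta s^0\rangle+\langle(1-\vartheta)\tilde x+\vartheta x^0,s\rangle\le\langle x,s\rangle+C,$$

where $C$ does not depend on $z$. The right-hand side is bounded because $S$ is bounded.

On a compact subset of $E\cap\operatorname{int}S$, the number $\vartheta$ is bounded away from zero. Hence $x$ and $s$ are bounded on its inverse image, and so is $y$ by (B2). If $(\tilde x,\tilde s)\in\mathcal D$, the same conclusion holds on all of $H^{-1}(E)$. These inverse images are closed by Theorem 2, so (b) and (c) follow. □

## 4. Affine problems and cone linear programs.

In this section we assume (B1), (B2), and that $f$ is affine. We write $\mu\equiv\langle x,s\rangle/\nu$, and use subscripts for the values of $\mu$ and $\hat\mu$ at the iterates.

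At the current iterate, introduce the norms

$$|d|\equiv\big(\langle d,Td\rangle/\lambda\big)^{1/2}\ge\|d\|_x,\qquad |v|_*\equiv\big(\langle v,T^{-1}v\rangle/\lambda\big)^{1/2}\le\|v\|_x^*/\lambda.$$

Expanding $|v\pm Td|_*^2$ shows that

$$\langle d,v\rangle\le\tfrac14\lambda|v+Td|_*^2,\qquad\text{and}\qquad\langle d,v\rangle\ge0\ \Rightarrow\ |d|\le|v+Td|_*. \tag{20}$$

Let $\varrho\equiv ds+T\,dx$. By Lemma 2,

$$\|\hat u\|_x^*\le15\nu\delta\,(\beta+2\lambda|dx|). \tag{21}$$

Since $s(z)$ is affine, (15) and Lemma 1(a) show that a step of length $\alpha$ changes $\hat\mu$ to

$$\hat\mu(\alpha)=\big(1-\alpha(1-\sigma)\big)\hat\mu+\alpha^2\langle dx,ds\rangle/\nu. \tag{22}$$

### 4.1. Starting points of arbitrary centrality.

Here we take $\sigma=1/2$, so that $\zeta=4$, and $\theta^0=\mu_0$. We consider two kinds of starting points.

(C1) The starting point is feasible; that is, $b^0=0$ and $c^0=0$.

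(C2) Problem (1) has a solution $(x^*,y^*)$, with slack $s^*$, such that $x^*\preceq x^0$ and $s^*\preceq s^0$.

Condition (C2), and the comparison argument that uses it below, are customary for infeasible methods on the orthant; see, e.g., [11]. If (1) is solvable, then (C2) holds when $(x^0,s^0)$ is a sufficiently large multiple of $(e,a)$. Set

$$R\equiv2\sqrt\nu\ \text{ under (C1)},\qquad R\equiv6\nu\ \text{ under (C2)},\qquad \chi\equiv\hat\mu/\lambda\ge1.$$

LEMMA 4. *Under* (C1) *or* (C2), *every iteration satisfies $|dx|\le R\chi$ and $|\varrho|_*\le R\chi$.*

*Proof.* Since $Tx=s$, we have $|s|_*^2=\langle x,s\rangle/\lambda\le\nu\chi$. By (18) and (21),

$$|\varrho|_*\le\tfrac12\sqrt\nu\chi+\sqrt{\nu\chi}+15\nu\delta\big(\tfrac12\chi+2|dx|\big)\le1.51\sqrt\nu\chi+0.01|dx|. \tag{23}$$

Under (C1), $\langle dx,ds\rangle\ge0$. Then $|dx|\le|\varrho|_*$ by (20), and the assertion follows.

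Assume (C2). Put $z^*\equiv(x^*,y^*,0)$ and

$$\Delta x\equiv\vartheta(x^0-x^*)\in K,\qquad \Delta s\equiv\vartheta(s^0-s^*)\in K^*.$$

Along any direction in $Z$ that leaves $\theta$ fixed, the changes in $x$ and $s$ have a nonnegative inner product. Applied to $dz+\vartheta(z^0-z^*)$, this fact and (20) give

$$|dx|\le|\varrho|_*+2|\Delta x|+|\Delta s|_*.$$

Applied to $z-z^*-\vartheta(z^0-z^*)$, it gives

$$\langle\Delta x,s\rangle+\langle x,\Delta s\rangle\le\langle x,s\rangle+\langle x^*+\Delta x,s^*+\Delta s\rangle\le\nu\mu+2\vartheta\nu\mu_0\le2\nu\hat\mu.$$

Here we used $\langle x^*,s^*\rangle=0$ and (C2). By (4), $|\Delta s|_*\le\langle x,\Delta s\rangle/\lambda$. Also, $\bar r\preceq g(x)$ by (4), so

$$|\Delta x|^2=\|\Delta x\|_x^2+\frac{\langle\bar r,\Delta x\rangle\langle r,\Delta x\rangle}\lambda\le\langle g(x),\Delta x\rangle\frac{\langle s,\Delta x\rangle}{\lambda}\le\frac{\langle s,\Delta x\rangle^2}{\lambda^2}.$$

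Consequently $|dx|\le|\varrho|_*+4\nu\chi$. Together with (23), this proves the lemma. □

The next proof compares the trial slack with the barrier gradient at the trial point. The residual $r$ may be large, but it enters with a positive coefficient and can be discarded.

LEMMA 5. *Under* (C1) *or* (C2), *every iteration decreases $\psi$ by at least $1/(2000R^2)$.*

*Proof.* Consider any $\alpha$ such that

$$\frac1{200R^2}\le\xi\equiv\alpha\chi\le\frac1{100R^2}. \tag{24}$$

Then $\alpha\le\xi$ and $\|\alpha\,dx\|_x\le\xi R\le1/200$. Put

$$x_\alpha\equiv x+\alpha\,dx,\qquad \lambda_\alpha\equiv(1-\alpha)\lambda+\alpha\beta=\lambda(1-\alpha+\xi/2),$$

and note that $|\lambda_\alpha-\lambda|\le\lambda\xi/2$. By (18),

$$s+\alpha\,ds=\lambda_\alpha g(x_\alpha)+\big(1-\alpha-\alpha\langle\bar r,dx\rangle\big)r+v_\alpha,$$

where

$$v_\alpha\equiv-\lambda_\alpha\big[g(x_\alpha)-g(x)+\alpha F''(x)dx\big]+\alpha(\lambda_\alpha-\lambda)F''(x)dx-\alpha\hat u.$$

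The coefficient of $r$ is positive. By (3) and (21),

$$\|v_\alpha\|_x^*/\lambda\le1.01\,\xi^2R^2+\tfrac12\xi^2R+45\nu\delta\,\xi R\le1.3\,\xi^2R^2,$$

where we used $R\ge2$ and $\xi R\ge1/(1200\nu)$. Hence $\|v_\alpha\|^*_{x_\alpha}\le2\lambda\xi^2R^2$, and (2) yields

$$s+\alpha\,ds\succeq\lambda(1+\iota)\,g(x_\alpha),\qquad \iota\equiv-\alpha+\xi/2-2\xi^2R^2,\qquad|\iota|\le\xi.$$

In particular, $z+\alpha\,dz\in Z_+$. By Lemma 1(b) and (16), the step multiplies $\lambda_e(\Phi)$ by at least $(1+\iota)(1+5\delta)^{-3}$. By (20), (22), and Lemma 4, it multiplies $\hat\mu$ by at most $1-\alpha/2+\xi^2R^2/4$. It multiplies $\theta$ by $1-\alpha$. Since $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$, we obtain

$$\begin{aligned}\psi(z+\alpha\,dz)-\psi(z)&\le(-2\alpha+\xi^2R^2)+(-\iota+\xi^2+15\delta)+(\alpha+\xi^2)\\&\le-\xi/2+4\xi^2R^2+15\delta\le-0.4\,\xi.\end{aligned}$$

The last inequality uses (24) and $\xi\ge1/(7200\nu^2)$.

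By (19), every $\alpha$ satisfying (24) thus passes the test in Step 2. One such $\alpha$ is a power of $1/2$, so the accepted step is at least $1/(200R^2\chi)$. The test and (19) then guarantee a decrease of at least $0.99/(1600R^2)$. □

THEOREM 4. *Let $K$ be any proper cone. Assume* (B1) *and* (B2) *with $f$ affine, and run the algorithm with $\sigma=1/2$ and $\theta^0=\mu_0$. Let $\Gamma\equiv\mu_0/\Lambda(x^0,s^0)$ and $\varepsilon\in(0,1/2]$. Then the complementarity gap and the residuals are at most $\varepsilon$ times their initial values after*

(a) *$O(\nu\log(\Gamma/\varepsilon))$ iterations under* (C1);

(b) *$O(\nu^2\log(\Gamma/\varepsilon))$ iterations under* (C2).

*The implied constants are absolute.*

*Proof.* Since $\lambda_e\le\hat\mu$ and $\theta\le\hat\mu$, we have $\psi\ge2\log\hat\mu$. By Lemma 1(b) and (16), $\psi(z^0)\le\log(25\,\Gamma\mu_0^2)$. Lemma 5 now gives

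$$\mu_k+\theta^k\le5\sqrt\Gamma\,\mu_0\exp\Big(-\frac{k}{4000R^2}\Big).\qquad\square$$

### 4.2. Centered starting points.

From a well-centered point, a different choice of $\sigma$ gives the short-step order.

THEOREM 5. *Let $K$ be any proper cone. Assume* (B1), (B2), *and* (C1) *with $f$ affine, and suppose that $\|s^0-\mu_0g(x^0)\|_{x^0}^*\le0.01\mu_0$. Run the algorithm with $\sigma=1-0.01/\sqrt\nu$ and $\theta^0=(1-\sigma)\mu_0$. Then*

$$\hat\mu_{k+1}\le\big(1-0.0049/\sqrt\nu\big)\hat\mu_k\quad\text{for all }k.$$

*Hence $O(\sqrt\nu\log(1/\varepsilon))$ iterations reduce the gap by a factor $\varepsilon\in(0,1/2]$.*

*Proof.* In this proof, let $v\equiv s-\mu g(x)$. We show by induction that

$$\|v\|_x^*\le0.01\mu,\qquad \theta\le(1-\sigma)\mu. \tag{25}$$

Assume (25). Then $\sigma\mu\le\beta\le\mu$, so $\|\beta g(x)-s\|_x^*\le0.02\mu$. By (2) and Lemma 1(b), $0.98\mu\le\lambda\le\mu$. Since $\langle dx,ds\rangle\ge0$, relations (18), (20), and (21) give

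$$|dx|\le|\varrho|_*\le0.021,\qquad \|\hat u\|_x^*\le10^{-5}\mu.$$

Next, $r=(\mu-\lambda)g(x)+v$ and $\langle v,x\rangle=0$. Therefore

$$(\|r\|_x^*)^2=\nu(\mu-\lambda)^2+(\|v\|_x^*)^2,\qquad \nu(\mu-\lambda)=\langle r,x\rangle\ge\|r\|_x^*\ge\|v\|_x^*.$$

It follows that $(\|r\|_x^*)^2/\langle r,x\rangle\le\mu-\lambda+\|v\|_x^*$. The eigenvalues of $T$ relative to $F''(x)$ thus lie in $[0.98\mu,1.01\mu]$.

The full step is rejected because it gives $\theta=0$. Mark the result of the half step by $+$, and put $\tilde\mu\equiv(\mu+\beta)/2\in[0.995\mu,\mu]$. By (18),

$$s^+-\tilde\mu g(x^+)=\tfrac12\big[v-(T-\tilde\mu F''(x))dx-\hat u\big]-\tilde\mu\big[g(x^+)-g(x)+\tfrac12F''(x)dx\big].$$

The preceding estimates and (3) give $\|s^+-\tilde\mu g(x^+)\|^*_{x^+}\le0.006\mu$. Thus $z^+\in Z_+$ and $\Lambda(x^+,s^+)\ge0.989\mu$. Moreover, $\mu^+=\tilde\mu+\langle dx,ds\rangle/(4\nu)\ge0.995\mu$, and $\mu^+g(x^+)$ is the multiple of $g(x^+)$ closest to $s^+$ in the norm $\|\cdot\|_{x^+}^*$. Hence (25) holds at $z^+$.

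By (20) and (22), $\hat\mu^+\le(1-0.49(1-\sigma))\hat\mu$. By Lemmas 1(b) and 3, the value of $\lambda_e(\Phi)$ is at most $\mu$ before the step and at least $0.98\mu$ after it. Consequently,

$$\psi(z^+)-\psi(z)\le-0.98-\log0.98+\log2<-\tfrac14.$$

Since $\psi'(z;dz)>-2$ by (19), the half step is accepted. This completes the induction and the proof. □

## 5. Bilinear interior point maps.

The complementarity map used in [13] is bilinear. Bilinear descriptions of complementarity for other cones have been studied in [6, 21]. We now determine when such a description is compatible with (A2). Consider the following conditions on a bilinear map $B:\Re^n\times\Re^n\to\Re^n$.

(D1) For $(x,s)\in K\times K^*$, we have $B(x,s)=0$ if and only if $\langle x,s\rangle=0$.

(D2) For some open convex set $W$, the set $\mathcal U\equiv\{(x,s)\in K\times K^*:B(x,s)\in W\}$ is nonempty and contained in $\mathcal D$.

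Condition (D2) is the interiority requirement of (A2), imposed on the complementarity block.

Let $\mathfrak g$ be the Lie algebra of the automorphism group of $K$, and let $G$ be the identity component of that group. We need four known facts.

1. A matrix $L$ belongs to $\mathfrak g$ if $\langle Lx,s\rangle=0$ for all complementary pairs in $K\times K^*$ [22, 6].
2. Stabilizers of interior points are compact. If $\varphi(x)\equiv\int_{K^*}\exp(-\langle x,s\rangle)\,ds$, then $\log\varphi$ has a positive definite Hessian. The map $x\mapsto x^\sharp\equiv-\nabla\log\varphi(x)$ sends $\operatorname{int}K$ onto $\operatorname{int}K^*$, and $(Mx)^\sharp=M^{-T}x^\sharp$ for $M\in G$ [5, Chapter I].
3. A real Lie algebra with a faithful, finite-dimensional, completely reducible representation is the direct sum of its center and a semisimple ideal [1, Chapter I, section 6].
4. Given a Cartan decomposition of a real semisimple Lie algebra, each finite-dimensional real representation has an inner product in which the two summands act by skew-symmetric and symmetric maps, respectively; see [15].

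THEOREM 6. *Let $K$ be a proper cone.*

(a) *A bilinear map satisfying* (D1) *and* (D2) *exists if and only if $K$ is symmetric.*

(b) *Such a map exists with $\mathcal U=\mathcal D$ if and only if $K$ is linearly isomorphic to $\Re^n_+$.*

*Proof.* If $K$ is symmetric, identify $K$ and $K^*$ with the cone of squares of a Euclidean Jordan algebra [5]. The Jordan product satisfies (D1). Take $W=\operatorname{int}K$; then $\mathcal U$ contains the pair of unit elements. For $x\in\operatorname{bd}K$ there is a nonzero $s'\in K$ with $x\circ s'=0$. Then $\langle x\circ s,s'\rangle=\langle s,x\circ s'\rangle=0$, so $x\circ s\notin W$. By commutativity, (D2) holds. For the orthant, $\mathcal U=\mathcal D$. This proves sufficiency in both parts.

Conversely, assume (D1) and (D2), and write $B_x\equiv B(x,\cdot)$.

*Transitivity.* For $x\in\operatorname{int}K$, the convex set $B_x^{-1}(W)$ misses $\operatorname{bd}K^*$. If it meets $K^*$, it therefore lies in $\operatorname{int}K^*$ and contains no line, so $B_x$ is nonsingular. The set of $x$ for which this happens is nonempty and open.

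This set is also closed in $\operatorname{int}K$. Indeed, let $x^j\to x\in\operatorname{int}K$ be a sequence in it, and fix $w\in W$. The vectors $B_{x^j}^{-1}w\in K^*$ are bounded, since a normalized limit would otherwise contradict (D1). Any accumulation point $s\in K^*$ satisfies $B_xs=w$. We conclude that for every $x\in\operatorname{int}K$,

$$B_x\text{ is nonsingular and }B_x^{-1}(W)\subset\operatorname{int}K^*. \tag{26}$$

For $\xi\in\Re^n$, define $L_\xi x\equiv B_x^T\xi$. By (D1) and fact 1, $L_\xi\in\mathfrak g$. By (26), $\xi\mapsto L_\xi x$ is onto for each interior $x$. All orbits of $G$ in $\operatorname{int}K$ are thus open, so $G$ is transitive.

*Structure of $\mathfrak g$.* Suppose that all eigenvalues of $L_\xi$ have positive real parts. Then $x\equiv\int_0^\infty\exp(-tL_\xi)e\,dt$ lies in $\operatorname{int}K$, and $L_\xi x=e$. By (26),

$$\langle\xi,w\rangle=\langle L_\xi x,B_x^{-1}w\rangle>0\qquad\forall w\in W. \tag{27}$$

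Choose a composition series of the $\mathfrak g$-module $\Re^n$, and let $N\in\mathfrak g$ act as zero on all its quotients. Choose $\xi_0$ and $\xi_1$ with $L_{\xi_0}e=Ne$ and $L_{\xi_1}e=e$. For every real $t$,

$$L_{\xi_1+t\xi_0}=I+J_t+tN,\qquad J_t\in\mathfrak g,\qquad J_te=0.$$

The stabilizer of $e$ is compact, so $J_t$ has purely imaginary eigenvalues. Adding $tN$ does not change the spectrum. Thus (27) holds for $\xi_1+t\xi_0$ and all $t$. Since $W$ is open, $\xi_0=0$.

It follows that $Ne=0$, so $\exp(tN)$ is bounded in $t$. As $N$ is nilpotent, $N=0$. The direct sum of the composition factors is therefore faithful, and fact 3 applies to $\mathfrak g$.

Let $C$ be central in $\mathfrak g$. For large $t$, the maps $tI\pm C$ send $e$ into $K$. They commute with the transitive group $G$, so they send $K$ into $K$. Their sum is $2tI$, and hence every extreme vector of $K$ is an eigenvector of $C$. The center is thus simultaneously diagonalizable over $\Re$. Apply fact 4 on each joint eigenspace, using one Cartan decomposition of the semisimple ideal, and declare these spaces orthogonal. In the resulting inner product,

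$$\mathfrak g=\mathfrak k\oplus\mathfrak p,$$

where $\mathfrak k$ and $\mathfrak p$ are the skew-symmetric and symmetric elements of $\mathfrak g$.

*Self-duality.* Use this inner product to define $K^*$ and $\varphi$. Averaging over the compact group of orthogonal automorphisms gives $e_0\in\operatorname{int}K$ with $\mathfrak ke_0=0$. By transitivity, $\mathfrak pe_0=\Re^n$. Let $Q$ be the Hessian of $\log\varphi$ at $e_0$. By invariance, $Q$ commutes with $\mathfrak k$. Differentiating the last identity in fact 2 gives

$$QLe_0=L^Te_0^\sharp\qquad\forall L\in\mathfrak g.$$

In particular, $Qe_0=e_0^\sharp$ and $\mathfrak ke_0^\sharp=0$. For $P_1,P_2,P_3\in\mathfrak p$,

$$\langle QP_1P_2e_0,P_3e_0\rangle=\langle P_3P_1P_2e_0,e_0^\sharp\rangle.$$

The right-hand side is symmetric in the three matrices, because $[\mathfrak p,\mathfrak p]\subset\mathfrak k$ annihilates both $e_0$ and $e_0^\sharp$. Hence $QP_1$ is symmetric; that is, $Q$ commutes with $P_1$. So $Q$ commutes with $G$, which is closed under transposition, and

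$$Q(\operatorname{int}K)=QGe_0=Ge_0^\sharp=\operatorname{int}K^*.$$

Thus $K$ is self-dual for $\langle Q\cdot,\cdot\rangle$, and (a) follows.

*The case $\mathcal U=\mathcal D$.* Return to the original inner product. By (26), $B_x(\operatorname{int}K^*)=W$ for all interior $x$. Hence $C_x\equiv B_e^{-1}B_x$ and $C_{x+e}=C_x+I$ are automorphisms of $K^*$. If $s$ is an extreme vector of $K^*$, then so is $C_xs+s$, which forces $C_xs$ to be a multiple of $s$. By linearity this holds for all $x\in\Re^n$.

The map $x\mapsto C_x$ is injective, by (26) with the roles of $x$ and $s$ exchanged. In a basis of extreme vectors, its range therefore consists of all diagonal matrices. Every extreme vector is a common eigenvector of these matrices, and so is a multiple of a basis vector. Thus $K^*$ has exactly $n$ extreme rays, which proves (b). □
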